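\documentclass[letter,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb,bm}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hub}{\mathrm{hub}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\tr}{\mathrm{tr}}

\title{Sample Complexity of Weakly Convex Learning:\\
The Price of Negative Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
Generalization bounds for non-convex learning describe how long a particular algorithm can reuse its training set. They do not say how much the best algorithm can gain from reuse, or how the answer depends on the amount of non-convexity. For convex losses, $\tilde O(\eps^{-2})$ examples suffice to find an $\eps$-stationary point of the population risk, with only logarithmic dependence on smoothness. For weakly convex losses, the subgradient method uses $O(\eps^{-4})$ examples, and the known lower bounds beyond the convex rate count oracle calls instead of examples.

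We determine the dimension-free sample complexity for $L$-Lipschitz losses with curvature between $-\rho$ and $H$, where one of the two bounds may be infinite. For an initial gap $\Delta\le L^2/\min(\rho,H)$, it is
\[
\tilde\Theta\Big(\frac{\Delta L}{\eps^3}\min\Big\{\sqrt{\rho H},\ \frac{\rho L}{\eps},\ \frac{HL}{\eps}\Big\}\Big),
\]
up to an additive term of the order of the convex rate. The lower bound holds for every learner, with complete access to the sampled losses and unlimited computation. In particular, weakly convex learning needs $\tilde\Theta(\rho\Delta L^2/\eps^4)$ examples. For finite $\rho,H$ and small $\eps$, the answer is $\Theta(\sqrt{\rho H}\Delta L/\eps^3)$ with no logarithmic factor. Thus positive curvature, which is almost free in convex learning, has a polynomial statistical cost once negative curvature is allowed.
\end{abstract}

\section{Introduction}
A non-convex model is usually trained by visiting each example many times, and a theory of generalization has to say how much of this reuse is legitimate. \citet{hardt2016} gave an answer for stochastic gradient descent, and \citet{mou2018} gave one for Stochastic Gradient Langevin Dynamics (SGLD). The latter work is motivated by a contrast: one pass is statistically optimal for convex losses, while non-convex training seems to need many passes. Its bounds are free of the dimension and polynomial in the training time. However, they control only the gap between training and test performance, and the noise that closes this gap also hinders optimization in high dimension. This leaves a basic question. How many examples does dimension-free non-convex learning need, if the algorithm may be chosen freely?

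We study the population risk
\begin{equation}
F(w)=\E_z f(w;z),\qquad w\in\R^d.
\end{equation}
Its global minimum cannot be found with a dimension-free number of examples, so we take the usual goal of finding an $\eps$-stationary point of $F$. The learner receives the entire functions $f(\cdot;z_1),\dots,f(\cdot;z_n)$ and may do anything with them. This covers SGLD with any temperature, step sizes and number of passes, as well as exact empirical risk minimization with any regularizer.

We measure non-convexity separately from smoothness. Each loss is $L$-Lipschitz and has curvature in $[-\rho,H]$, which for a twice differentiable loss means $-\rho I\preceq\nabla^2f\preceq HI$. The two parameters play different roles. A convex Lipschitz loss, such as the multi-class hinge loss, composed with a smooth model has $\rho<\infty$ and $H=\infty$. Such losses are called weakly convex. A minimum of smooth losses over a latent variable has $H<\infty$ and $\rho=\infty$. When $\rho=0$, \citet{foster2019} showed that the sample complexity depends on $H$ only logarithmically. One might therefore expect the statistical cost of a non-convex problem to be governed by $\rho$, with $H$ affecting only the computation. Our results show that this is false. They are stated informally below, with $F(0)-\inf F\le\Delta$ and $\min(\rho,H)\Delta\le L^2$.

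\begin{theorem}[One-Sided Curvature, Informal]
For $\rho$-weakly convex losses and small $\eps$, the number of examples needed to find an $\eps$-stationary point of $F$ is
\begin{equation}
\tilde\Theta\left(\frac{\rho\Delta L^2}{\eps^4}\right).
\end{equation}
The same holds with $H$ in place of $\rho$ when the curvature is bounded only from above.
\end{theorem}

\begin{theorem}[Two-Sided Curvature, Informal]
For losses with curvature in $[-\rho,H]$ and small $\eps$, the number of examples needed is
\begin{equation}
\Theta\left(\frac{\sqrt{\rho H}\,\Delta L}{\eps^3}\right).
\end{equation}
This rate persists until the ratio of the two curvature bounds reaches $(L/\eps)^2$, up to logarithms. From there on the one-sided rate applies.
\end{theorem}

The formal statements are Theorems~\ref{thm:lower} and~\ref{thm:upper}. A weakly convex loss is a convex loss minus the known function $\frac\rho2\nm{w}^2$. The first result therefore says that a data-independent quadratic term can raise the sample complexity from $\eps^{-2}$ to $\eps^{-4}$. It also says that the one-pass subgradient method is optimal among all learning rules, up to logarithms. The second result identifies the geometric mean of the two curvatures as the relevant quantity. Both results limit every possible generalization analysis: below these sample sizes, no algorithm can always make both the training gradient and its generalization gap smaller than $\eps/2$.

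The hard problems have dimension exponential in a power of $L/\eps$. They settle the dimension-free question, and we make no claim about polynomial dimension.

\subsection{Related Work}
The stability analysis of \citet{mou2018} was refined by \citet{li2020}, among others, and \citet{harel2025} bounded the generalization gap of Langevin diffusion uniformly in time. These are upper bounds for particular algorithms. Uniform convergence of gradients gives the rate $\eps^{-2}$ at the price of a factor $d$ or of structural assumptions \citep{mei2018,foster2018}.

For one-pass methods, the rate $\eps^{-4}$ is due to \citet{ghadimi2013} for smooth risks and to \citet{davis2019} for weakly convex risks. Recursive gradient estimators \citep{nguyen2017} give $\max(\rho,H)\Delta L/\eps^3$ for smooth losses \citep{fang2018}. The effect of a small $\rho$ on the number of gradient evaluations for finite sums is studied by \citet{allenzhu2017}, \citet{zhou2019} and \citet{condat2025}, and the factor $\sqrt{\rho H}$ is familiar there as a computational cost. Our upper bound adapts the convex analysis of \citet{nguyen2017}. The main contribution of this paper is the lower bound.

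\citet{arjevani2023}, building on \citet{carmon2020}, proved lower bounds of $\eps^{-4}$ and $\eps^{-3}$ on the number of stochastic gradient queries. For oracle bounds in the non-smooth case, see \citet{lipan2026} and \citet{kornowski2026}. An oracle bound hides information in the parts of a loss that have not been queried, so it does not apply to a learner that holds the whole loss. \citet{foster2019} made this distinction precise, and showed that in convex problems the two complexities differ exponentially in their dependence on smoothness. \citet{arora2023} noted that no sample complexity lower bound beyond the convex one was known for non-convex losses. We know of no later published bound.

Our discrete argument uses the idea behind fingerprinting attacks: an accurate answer identifies the examples that produced it, and those examples can then be made useless \citep{bun2014,hardt2014,steinke2015}. Those attacks rely on an analyst with secret knowledge of the distribution, an issue examined by \citet{elder2016} and \citet{nissim2023}. In our setting the entire attack must be written into losses that the learner can inspect. From \citet{carmon2020} and \citet{arjevani2023} we borrow the use of a chain whose noise is concentrated at its frontier. Our rounding step uses two ideas from quantum information: nonlinear operations on states can separate them exponentially fast \citep{abrams1998}, and many copies of a state can be read by linear tomography. No knowledge of that subject is needed below.

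\subsection{Why Does Positive Curvature Cost Examples?}
Suppose that descent requires a hidden direction $v$, and that example $z$ reveals $\alpha v+\xi_z$, where $\xi_z$ is a unit noise vector and $\alpha\approx\eps/L$. Any vector correlated with $v$ that is computed from the sample is also slightly correlated with the noise of at least about $\alpha^{-2}$ examples. Negative curvature can amplify this small trace. This is the instability that \citet{mou2018} call fence-sitting. We use it to send the learner to a part of the landscape about which those examples know nothing. Each such stage then consumes $\alpha^{-2}$ examples.

If a stage has length $r$, it lowers the risk by about $\eps r$, and there is room for $\Delta/(\eps r)$ stages. Within a stage, a gradient of size $L$ in the direction $\xi_z$ has to be switched on. In the plane spanned by the direction of travel and $\xi_z$, this can be done with the Hessian
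\[
\begin{pmatrix}0&L/r\\ L/r&H\end{pmatrix},
\]
whose smallest eigenvalue is about $-L^2/(r^2H)$. Hence we can take $r\approx L/\sqrt{\rho H}$. The large entry $H$ acts in a direction that belongs to a single example, so it almost disappears from the population risk. The amplification itself needs $r\gtrsim\eps/\min(\rho,H)$, up to logarithms. These two constraints give the two regimes.

The main difficulty is that a fence normally carries a saddle point, which the learner could return. We avoid this by letting the parameter be a superposition of branches and making the potential homogeneous of degree two on each branch. A mixture of branches then keeps descending in all of them.

\section{Preliminaries}
\textbf{Notation:} We write $\nm{\cdot}$ for the Euclidean norm, which is the Frobenius norm for matrices. The letters $c,C$ and the notation $O(\cdot)$ refer to absolute constants, and a vector is $O(t)$ if its norm is. A function is $\Lambda$-smooth if its gradient is $\Lambda$-Lipschitz. For $\rho,H\in(0,\infty]$, not both infinite, let
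\[
\mu=\min(\rho,H),\qquad \nu=\max(\rho,H).
\]

\subsection{Curvature and sample complexity}
A function $f$ has curvature in $[-\rho,H]$ if $f+\frac\rho2\nm\cdot^2$ and $\frac H2\nm\cdot^2-f$ are convex. An infinite bound imposes no condition. A \emph{problem} is a distribution over $L$-Lipschitz functions on some $\R^d$ with curvature in $[-\rho,H]$, whose mean satisfies $F(0)-\inf F\le\Delta$.

\begin{definition}[Sample Complexity]\label{def:sc}
A point $w$ is $\eps$-stationary if some $u$ with $\nm{u-w}\le\eps/\mu$ satisfies $\mathrm{dist}(0,\partial F(u))\le\eps$, where $\partial$ is the Clarke subdifferential. The sample complexity $n^*$ is the least $n$ for which a randomized learner, given $n$ independent functions from the distribution, returns an $\eps$-stationary point with probability at least $1/2$ on every problem, in every dimension.
\end{definition}

Allowing a nearby point is standard for non-smooth losses \citep{davis2019}. It makes the task easier than finding a point with $\nm{\nabla F(w)}\le\eps$, so our lower bound covers that task as well.

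\subsection{Cutoffs and homogenization}
Fix a $C^\infty$ non-increasing function $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The Huber function $\hub_R(x)$ equals $\nm x^2/2$ for $\nm x\le R$ and $R\nm x-R^2/2$ otherwise. It is convex and $1$-smooth. If its gradient at $x$ has norm less than $R$, then that gradient equals $x$.

For $g:\R^p\to\R$ and $b\in\R$, define
\[
g^\sharp(b,u)=b^2g(u/|b|),\qquad g^\sharp(0,u)=0.
\]

\begin{lemma}\label{lem:hom}
Let $\Lambda\ge1$. Suppose that $g$ is $\Lambda$-smooth, vanishes outside the ball of radius $\Lambda$, and satisfies $|g|,\nm{\nabla g}\le\Lambda$. Then $g^\sharp$ is $O(\Lambda^3)$-smooth, $\nabla g^\sharp(0,u)=0$, and for $b\neq0$,
\[
\nabla_ug^\sharp=|b|\nabla g(u/|b|),\qquad |\partial_bg^\sharp|\le3\Lambda^2|b|.
\]
\end{lemma}

The proof is in the appendix. We often use $\varphi=\psi^\sharp$ with $\psi(t)=t\zeta(|t|)$. This function on $\R^2$ is $O(1)$-smooth and satisfies
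\begin{equation}\label{eq:phi}
\varphi(o,0)=0,\quad \partial_2\varphi(o,a)=|o|\ \text{ if }|a|\le|o|,\quad \nm{\nabla\varphi(o,a)}\le C|o|,\quad|\partial_1\varphi(o,a)|\le C|a|.
\end{equation}
The last bound follows from smoothness and $\partial_1\varphi(o,0)=0$.

\section{Ideal Case: Learning a Path in a Tree}
We first isolate the statistical argument in a discrete problem. Let $\alpha>0$ be smaller than a suitable absolute constant, and set
\[
M=\lceil\alpha^{-4}\rceil,\qquad\delta=M^{-4},\qquad\delta_*=4M\delta,\qquad N=M^{10},\qquad m=M^{11}.
\]
Let $(y_i)_{i\in I}$ be a finite family of unit vectors in $\R^m$, and let $1\le T\le\alpha^{-2}$. Consider the tree of depth $T$ in which the children of a node $\omega$ are the triples
\[
(\omega,i,s),\qquad i\in I,\quad s\in\delta\mathbb Z,\quad\alpha/3\le|s|\le1.
\]
A child proposes a direction $y_i$ and claims a score $s$ for it. Write $\Omega_t$ for the set of nodes at depth $t$.

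At each internal node, independently draw a uniformly random orthonormal system $v_\omega,\xi_{\omega,1},\dots,\xi_{\omega,N}$ in $\R^m$. We call these systems the frames. An example is a uniform index $z\in\{1,\dots,N\}$, and its observation at $\omega$ is
\[
Z_{\omega,z}=\alpha v_\omega+\xi_{\omega,z}.
\]
Define the true and the observed discrepancy of a node by
\[
\dis(\omega)=\max|\alpha\ip{y_i}{v_{\omega'}}-s|,\qquad\dis(\omega,z)=\max|\ip{y_i}{Z_{\omega',z}}-s|.
\]
Both maxima run over the nodes $(\omega',i,s)$ on the path from the root to $\omega$, including $\omega$, and both are zero at the root. We call $\omega$ \emph{accurate} if $\dis(\omega)\le\delta_*$, and say that $z$ \emph{reaches} $\omega$ if $\dis(\omega,z)\le\delta_*$. The \emph{view} of $z$ consists of $z$ and its observations at all internal nodes that it reaches.

For every choice of frames, almost all examples agree about any given node. Indeed, by Bessel's inequality, at most $\delta^{-2}$ indices $z$ have $|\ip{y_i}{\xi_{\omega',z}}|>\delta$ for given $i,\omega'$. Hence
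\begin{equation}\label{eq:agree}
\Pr_z\big[\,|\ip{y_i}{\xi_{\omega',z}}|\le\delta\text{ for all }(\omega',i,s)\text{ on the path to }\omega\,\big]\ge1-\frac{T}{\delta^2N}\ge1-\frac1M.
\end{equation}
A node chosen from the sample behaves very differently on that sample.

\begin{proposition}\label{prop:tree}
Let $n<T/(25\alpha^2)$. A learner that sees the views of $n$ examples outputs an accurate leaf with probability at most $1/M$. The probability includes the draw of the frames.
\end{proposition}
\begin{proof}
Condition on the sampled indices and on the learner's randomness. Let $J_\omega$ be the set of sampled indices that reach $\omega$, and expose the views one depth at a time. The set $J_\omega$ is determined by observations at strict ancestors of $\omega$, which are independent of the frame at $\omega$. Later exposures depend on this frame only through the vectors $Z_{\omega,z}$ with $z\in J_\omega$. So, given all the views, the law of the frame at $\omega$ is invariant under the orthogonal maps that fix these vectors.

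Let $r_\omega$ be the component of $v_\omega$ orthogonal to their span. Given the views, it is rotation invariant in a space of dimension at least $m-n$, and has norm at most $1$. The output path is determined by the views, and $n,T\le M$. By Chebyshev's inequality, except with probability $TM^4/(m-n)\le1/M$,
\begin{equation}\label{eq:resid}
|\ip{y_i}{r_\omega}|\le M^{-2}\quad\text{for every }(\omega,i,s)\text{ on the output path.}
\end{equation}

Suppose that \eqref{eq:resid} holds and that the output leaf is accurate. Fix a node $\omega^+=(\omega,i,s)$ on the path, and let $k=|J_\omega|$. The exposed vectors have Gram matrix $I+\alpha^2\bm1\bm1^\top$, and each has inner product $\alpha$ with $v_\omega$. Therefore $v_\omega-r_\omega=\frac{\alpha}{1+k\alpha^2}\sum_{z\in J_\omega}Z_{\omega,z}$, which rearranges to
\begin{equation}\label{eq:finger}
\sum_{z\in J_\omega}\xi_{\omega,z}=\frac{v_\omega}{\alpha}-\Big(\frac1\alpha+k\alpha\Big)r_\omega.
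\end{equation}
Accuracy and $|s|\ge\alpha/3$ give $|\ip{y_i}{v_\omega}|\ge1/4$. Accuracy also gives $|\ip{y_i}{\xi_{\omega,z}}|\le2\delta_*$ for each $z\in J_{\omega^+}$. Taking the inner product of \eqref{eq:finger} with $y_i$ and using orthonormality, we get
\[
|J_\omega\setminus J_{\omega^+}|^{1/2}\ge\Big|\sum_{z\in J_\omega\setminus J_{\omega^+}}\ip{y_i}{\xi_{\omega,z}}\Big|\ge\frac1{4\alpha}-\frac2M-2M\delta_*\ge\frac1{5\alpha}.
\]
The sets $J_\omega$ are nested along the path and lose at least $1/(25\alpha^2)$ elements at each of the $T$ steps. This contradicts the bound on $n$.
\end{proof}

\section{Lower Bound for Losses of Bounded Curvature}
We now build losses, each determined by the view of its example, such that a stationary point of the population risk reveals an accurate leaf. The first ingredient turns a continuous estimate of $v_\omega$ into discrete directions $y_i$.

\subsection{Rounding without Spurious Stationary Points}
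\begin{lemma}\label{lem:round}
There is an absolute constant $C_0$ with the following property. For every $m\ge3$ there are a number $2\le\Lambda\le C\log^Cm$, a Euclidean space $\mathcal E$, a finite family $(y_i)_{i\in I}$ of unit vectors in $\R^m$, a linear map $o:\mathcal E\to\R^I$ of norm at most $1$, and a function $h:\R^m\times\mathcal E\to\R$ such that:
\begin{enumerate}
\item[(a)] $h$ satisfies the assumptions of Lemma~\ref{lem:hom}, and $\nm{o(\nabla_Wh(x,W))}\le C_0$ everywhere.
\item[(b)] If $\frac34\le\nm x\le\frac54$ and $\nm{W+\nabla_Wh(x,W)}\le1/\Lambda$, then
\[
\sum_{i:\ |\ip{y_i}{x}|\ge0.8\nm x}o_i(W)^2\ge\frac14.
\]
\end{enumerate}
\end{lemma}

Thus every approximate stationary point of $\frac12\nm W^2+h(x,W)$, including every saddle, puts constant mass on labels correlated with $x$. It is essential that $\Lambda$ is only polylogarithmic in $m$. The potential drives a sequence of matrices along the map $W\mapsto W\otimes W$, starting from $xx^\top/\nm x^2$. After $O(\log m)$ steps there are enough tensor factors to read off a direction by a linear map. Positive semidefiniteness prevents the forces in this chain from cancelling. The full proof is in the appendix.

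\subsection{Constructing the Losses}
Use the directions of Lemma~\ref{lem:round} in the tree, and fix any frames. Let $\kappa>0$ be a sufficiently small absolute constant. Until the end of Section~\ref{sec:stat}, no implicit constant depends on $\kappa$. Let $\lambda=2^{-J}$, where $J$ is the least integer with $\lambda\Lambda^3\le\kappa^2$. The construction has a sign $\pm$ and a parameter $B$, which will determine the curvature. We assume that
\begin{equation}\label{eq:params}
\alpha\le B\le\lambda^4,\qquad K:=T(J+1)\le\alpha^{-2}.
\end{equation}

\vspace{0.2cm}
\noindent\textbf{Variables.}
Divide the levels $k=1,\dots,K$ into $T$ consecutive stages of $J+1$ levels each. Within a stage, the levels have weights $\ell_k=\lambda^2,4\lambda^2,\dots,1$, in this order. These geometric weights keep the total depth of a stage bounded. A level $k$ of stage $t$ has a vector of amplitudes $a_k\in\R^{\Omega_t}$. Write $\underline a_t$ and $\bar a_t$ for the first and last vectors of stage $t$, and let $\bar a_0=2$ be a constant amplitude at the root. Each internal node has variables $x_\omega\in\R^m$ and $W_\omega\in\mathcal E$. The parameter of the learning problem is
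\[
w=\big((\ell_ka_k)_{k},\ x,\ \lambda^2W\big).
\]

The next vector selects the stages at which the descent is in progress. For $0\le t<T$, let
\begin{equation}\label{eq:b}
\tilde b_t=\big(1-\zeta(\nm{\bar a_t})\big)\,\zeta\big(\nm{\bar a_t}/10\big)\,\zeta\big(\nm{\bar a_{t+1}}/2\big)\,\bar a_t,\qquad b=\frac{\tilde b}{\sqrt{1+\nm{\tilde b}^2}}.
\end{equation}
So $b$ has one coordinate for each internal node, and $\nm b\le1$. Each block of $\tilde b$ depends on two consecutive blocks of $\bar a$, through a map with bounded first and second derivatives. The normalization also has bounded first and second derivatives. Hence the same holds for $\bar a\mapsto b$ in operator norm, uniformly in $T$ and in the dimension.

\vspace{0.2cm}
\noindent\textbf{Data.}
An example enters its loss through the following quantities, all determined by its view:
\begin{align*}
\chi_{k,\omega}(z)&=\bm1\{\dis(\omega,z)\le2k\delta\},\\
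V_\omega(z)&=\bm1\{z\text{ reaches }\omega\}\,Z_{\omega,z}/\alpha,\\
\pi_{(\omega,i,s)}(z)&=\bm1\{z\text{ reaches }\omega\text{ and }|\ip{y_i}{Z_{\omega,z}}-s|\le2\delta\}.
\end{align*}
We drop the argument $z$ to denote their means. Let $\bm V(z)$ be the linear map $x\mapsto(\ip{V_\omega(z)}{x_\omega})_\omega$. Its operator norm is at most $2/\alpha$, but it is much smaller on average. Bessel's inequality gives $\E\ip{V_\omega(z)}{x_\omega}^2\le4\nm{x_\omega}^2$. Thus $\nm{V_\omega}\le2$, and for every $x$ and every vector-valued function $g(z)$,
\begin{equation}\label{eq:V}
\E\nm{\bm V(z)x}^2\le4\nm x^2,\qquad\nm{\E\,\bm V(z)^\top g(z)}\le2\big(\E\nm{g(z)}^2\big)^{1/2}.
\end{equation}

For $0\le k\le K$, call a node $k$-\emph{good} if $\dis(\omega)\le(2k+1)\delta$. Such a node is accurate. The following facts are consequences of \eqref{eq:agree}.
\begin{enumerate}
\item[(G1)] If $\omega$ is $(k-1)$-good, then $\chi_{k,\omega}\ge3/4$. If it is not $k$-good, then $\chi_{k,\omega}\le1/4$.
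\item[(G2)] If $\omega$ is internal and $k$-good, then $\nm{V_\omega-v_\omega}\le1/M+1/(\alpha\sqrt N)\le0.01$.
\item[(G3)] Suppose in addition that $|\ip{y_i}{v_\omega}|\ge1/2$, and let $s\in\delta\mathbb Z$ be nearest to $\alpha\ip{y_i}{v_\omega}$. Then $(\omega,i,s)$ is a $k$-good child of $\omega$, and $\pi_{(\omega,i,s)}\ge3/4$.
\end{enumerate}

\vspace{0.2cm}
\noindent\textbf{The loss.}
For a vector $u$ indexed by the internal nodes, let
\begin{equation}
\Psi(b,u)=\pm C_1\hub_2(u)-\zeta(\nm u)\sum_\omega\varphi(b_\omega,u_\omega).
\end{equation}
Here $C_1$ is an absolute constant such that the second term is $C_1$-smooth as a function of $(\bar a,u)$. The first term supplies the curvature in the example's own direction. By \eqref{eq:phi}, for $\nm b\le1$,
\begin{equation}\label{eq:Psi}
\Psi(b,0)=0,\qquad\partial_{u_\omega}\Psi(b,0)=-|b_\omega|,\qquad\nm{\nabla\Psi}\le C,\qquad|\partial_{b_\omega}\Psi|\le C|u_\omega|.
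\end{equation}
Let $C_2$ be an absolute constant with $C_2\ge2\sup\nm{\nabla_u\Psi}+2$, and write $o(W)=(o(W_\omega))_\omega$. The loss is $f(w;z)=f_1+\dots+f_5$, where
\begin{align*}
f_1&=\sum_k\ell_k\Big[\hub_8(a_k)-\zeta\big(\nm{a_k}/4\big)\sum_\omega\chi_{k,\omega}(z)\,(a_{k,\omega})_+^2\Big],\\
f_2&=-\kappa\sum_{k\text{ not first in its stage}}\ell_k\,\zeta\big(\nm{a_{k-1}}/10\big)\sum_\omega\varphi(a_{k-1,\omega},a_{k,\omega}),\\
f_3&=\kappa\Big[\hub_{C_2}(x)+\frac1B\Psi\big(b,B\bm V(z)x\big)\Big],\\
f_4&=\lambda\Big[\hub_{2\Lambda}(W)+\sum_\omega h^\sharp\big(b_\omega,(x_\omega,W_\omega)\big)\Big],\\
f_5&=-\kappa\lambda^2\,\zeta\Big(\frac{\nm{o(W)}}{C_0+2}\Big)\sum_{t=1}^T\ \sum_{(\omega,i,s)\in\Omega_t}\pi_{(\omega,i,s)}(z)\,\varphi\big(o_i(W_\omega),\underline a_{t,(\omega,i,s)}\big).
\end{align*}
The term $f_1$ makes amplitude grow on good nodes and decay elsewhere, and $f_2$ passes it to the next level. The term $f_3$ pulls $x_\omega$ towards $|b_\omega|v_\omega$. Then $f_4$ rounds this estimate, and $f_5$ passes the result to the children of $\omega$.

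\begin{lemma}\label{lem:reg}
There is an absolute constant $C_*\ge1$ such that each $f(\cdot;z)$ is $C_*/\alpha$-Lipschitz and has curvature in
\[
\Big[-\frac{C_*}B,\ \frac{C_*}B+\frac{C_*B}{\alpha^2}\Big]\ \text{ for the sign }+,\qquad\Big[-\frac{C_*}B-\frac{C_*B}{\alpha^2},\ \frac{C_*}B\Big]\ \text{ for the sign }-.
\]
Moreover, $F=\E f(\cdot;z)$ is $C_*/B$-smooth and $F(0)-\inf F\le C_*T$.
\end{lemma}
\begin{proof}
First consider $f_1,f_2,f_4,f_5$ in the variables $(a,x,W)$. Each level appears in at most three summands of $f_1+f_2$. Each summand is $\ell_k$ times an $O(1)$-Lipschitz, $O(1)$-smooth function that is bounded below by $-C$. By Lemma~\ref{lem:hom} and $\nm b\le1$, the term $f_4$ is $O(\lambda\Lambda^2)$-Lipschitz and $O(\lambda\Lambda^3)$-smooth. For given $\omega,i,z$, at most five values of $s$ have $\pi_{(\omega,i,s)}(z)=1$, so $f_5$ is $O(\kappa\lambda^2)$-Lipschitz and $O(\kappa\lambda^2)$-smooth. Both $f_4$ and $f_5$ are at least $-C$. Passing to the variable $w$, the sum of these four terms is $O(\sqrt K+\lambda^{-2})$-Lipschitz and $O(\lambda^{-4})$-smooth. By \eqref{eq:params}, these constants are $O(1/\alpha)$ and $O(1/B)$. The sum is at least $-CT$, because $\sum_k\ell_k\le2T$.

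The term $f_3$ depends only on $\bar a$ and $x$, which are not rescaled. It is $O(1/B+1/\alpha)$-Lipschitz. Take the sign $+$, and view $\Psi$ as a function of $(\bar a,u)$. Its second term vanishes when $\nm u\ge2$, and its first term is $C_1\nm u^2/2$ when $\nm u\le2$. So its Hessian form in a direction $(\dot a,\dot u)$ lies almost everywhere between
\[
-C_1\nm{\dot a}^2\qquad\text{and}\qquad C_1\nm{\dot a}^2+2C_1\nm{\dot u}^2.
\]
Since $\nabla\Psi$ is Lipschitz, the corresponding convexity statements hold everywhere. They are preserved by the linear substitution $u=B\bm V(z)x$, for which $\nm{\dot u}\le2B\nm{\dot x}/\alpha$. Dividing by $B$ gives the claimed curvature. The sign $-$ is symmetric.

Finally, \eqref{eq:V} shows that $\E f_3$ is $O(1/B)$-smooth and that $B^{-1}\E|\Psi|\le(C_2-2)\nm x$. The latter gives $\E f_3\ge-C$. Since $F(0)\le C$, the proof is complete.
\end{proof}

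\subsection{Locating the Stationary Points}\label{sec:stat}
\begin{lemma}\label{lem:stat}
If $\nm{\nabla F(w)}\le\kappa^2$, then $\nm{\bar a_T}\ge2$, and at least half of $\nm{\bar a_T}^2$ is carried by accurate leaves.
\end{lemma}
\begin{proof}
Write $F_j=\E f_j$. We examine the blocks of the gradient in turn.

\vspace{0.2cm}
\noindent\textbf{Step 1: the estimates $x$.}
We have
\[
\kappa^{-1}\nabla_xF=\nabla\hub_{C_2}(x)+\E\,\bm V(z)^\top\nabla_u\Psi+\kappa^{-1}\nabla_xF_4.
\]
The left side and the last term each have norm at most $\kappa$. By \eqref{eq:V}, the middle term has norm at most $C_2-2$. Hence the Huber gradient equals $x$, and $\nm x\le C_2$. Replacing $\nabla_u\Psi$ by its value at $u=0$ changes the middle term by $O(B)$, again by \eqref{eq:V}. So \eqref{eq:Psi} gives
\begin{equation}\label{eq:e}
x_\omega=|b_\omega|V_\omega+e_\omega,\qquad\nm e=O(\kappa).
\end{equation}

\noindent\textbf{Step 2: the variables $W$.}
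The gradient of $F$ with respect to $\lambda^2W$ is $\lambda^{-1}e'+O(\kappa)$, where $e'=\nabla\hub_{2\Lambda}(W)+\nabla_W\sum_\omega h^\sharp$. Thus $\nm{e'}\le\lambda$. The second summand of $e'$ has norm at most $\Lambda$, so the Huber gradient equals $W$. Therefore
\begin{equation}\label{eq:eprime}
e'_\omega=W_\omega+|b_\omega|\nabla_Wh\big(x_\omega/|b_\omega|,W_\omega/|b_\omega|\big),\qquad\nm{e'}\le\lambda,
\end{equation}
where the second term is zero if $b_\omega=0$. Lemma~\ref{lem:round}(a) now gives $\nm{o(W)}\le C_0+1$. So the cutoff in $f_5$ equals $1$ near $w$.

\vspace{0.2cm}
\noindent\textbf{Step 3: the force transmitted through $b$.}
Let $\Gamma$ be the gradient of $F_3+F_4$ with respect to $b$. By \eqref{eq:Psi}, Lemma~\ref{lem:hom} and \eqref{eq:e},
\[
|\Gamma_\omega|\le C\kappa\nm{x_\omega}+3\lambda\Lambda^2|b_\omega|\le C\kappa\big(|b_\omega|+\nm{e_\omega}\big).
\]
So $\Gamma=\Gamma'+\Gamma''$ with $|\Gamma'_\omega|\le C\kappa|b_\omega|$ and $\nm{\Gamma''}=O(\kappa^2)$. By \eqref{eq:b}, we have $b_t=\theta_t\bar a_t$, where $\theta_t\in[0,1]$ depends only on the norms $\nm{\bar a_1},\dots,\nm{\bar a_T}$ and is constant in each of them on $[0,1]$. By the chain rule, the contribution of $\Gamma'$ to the gradient in $\bar a_t$ has the form $\theta_t\Gamma'_t+c_t\bar a_t$, with the first term absent for $t=T$. Here the scalar $c_t$ vanishes if $\nm{\bar a_t}\le1$. Since $\bar a\mapsto b$ is $O(1)$-Lipschitz, this contribution is $O(\kappa)$, and hence $c_t=O(\kappa)$. We conclude that
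\begin{equation}\label{eq:back}
\frac{\partial(F_3+F_4)}{\partial\bar a_{t,\omega}}=O(\kappa)|\bar a_{t,\omega}|+e''_{t,\omega},\qquad\nm{e''}=O(\kappa^2).
\end{equation}
We extend $e''$ by zero to the other levels.

\vspace{0.2cm}
\noindent\textbf{Step 4: amplitude lies on good nodes.}
Let $G_k$ be the gradient of $F$ with respect to $\ell_ka_k$. The terms $F_2,\dots,F_5$ contribute $O(\kappa)$ to each $G_k$. So the contribution of $F_1$ is also $O(\kappa)$. It would have norm $8$ if $\nm{a_k}\ge8$, and hence $\nm{a_k}<8$. Its coordinates are then
\[
(1+\beta_k)a_{k,\omega}-2\zeta(\nm{a_k}/4)\,\chi_{k,\omega}\,(a_{k,\omega})_+,
\]
where $\beta_k\ge0$ comes from the derivative of the cutoff and vanishes if $\nm{a_k}\le4$. If $\omega$ is not $k$-good, (G1) shows that this coordinate has absolute value at least $|a_{k,\omega}|/2$. Therefore, for every $k$,
\begin{equation}\label{eq:bad}
\sum_{\omega\text{ not }k\text{-good}}a_{k,\omega}^2=O(\kappa^2).
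\end{equation}

\noindent\textbf{Step 5: a small level cannot be driven.}
Call a pair $(k,\omega)$ \emph{open} if $\nm{a_k}\le4$ and $\omega$ is a $(k-1)$-good node of the stage of $k$. Its \emph{drive} is a pair $(o,\pi)$. If $k$ is not first in its stage, the drive is $(a_{k-1,\omega},1)$. If $k$ is first and $\omega=(\omega',i,s)$, it is $(o_i(W_{\omega'}),\pi_\omega)$. For an open pair, with $a=a_{k,\omega}$,
\[
G_{k,\omega}-e''_{k,\omega}=\big(a-2\chi_{k,\omega}a_+\big)-\kappa\pi\,\partial_2\varphi(o,a)+O(\kappa)|a|.
\]
The last term collects \eqref{eq:back} and the summand of $F_2$ in which $a$ is the first argument of $\varphi$. By (G1), the bracket is at most $-|a|/2$. If $|a|\le|o|$, then $\partial_2\varphi=|o|$. Otherwise $|\partial_2\varphi|\le C|a|$, and the right side is at most $-|a|/4$. In both cases the right side is at most $-\kappa\pi|o|$. Since $G$ and $e''$ are $O(\kappa^2)$,
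\begin{equation}\label{eq:drive}
\sum_{(k,\omega)\text{ open}}\pi^2o^2=O(\kappa^2).
\end{equation}
If $k$ is not first in its stage and $\nm{a_k}\le4$, then \eqref{eq:bad} and \eqref{eq:drive} give $\nm{a_{k-1}}=O(\kappa)\le4$. Iterating, $\nm{\bar a_t}\le4$ implies $\nm{\underline a_t}\le4$.

\vspace{0.2cm}
\noindent\textbf{Step 6: the last stage is reached.}
Suppose that $\nm{\bar a_T}<2$, and let $t\ge0$ be the last index with $\nm{\bar a_t}\ge2$. Then $\tilde b_t=\bar a_t$, so $\nm b^2\ge4/5$. Call an internal node $\omega$ of depth $j$ \emph{regular} if
\[
b_\omega\ne0,\qquad\omega\text{ is }j(J+1)\text{-good},\qquad\nm{e_\omega}\le0.01|b_\omega|,\qquad\nm{e'_\omega}\le|b_\omega|/\Lambda.
\]
A nonzero block $b_j$ is a multiple of $\bar a_j$, and requires $\nm{\bar a_j}>1$. By \eqref{eq:bad}, the nodes that fail the second condition carry an $O(\kappa^2)$ fraction of $\nm{b_j}^2$. By \eqref{eq:e} and \eqref{eq:eprime}, those that fail one of the last two conditions contribute at most $10^4\nm e^2+\Lambda^2\lambda^2=O(\kappa^2)$ to $\nm b^2$. So the regular nodes satisfy $\sum b_\omega^2\ge1/2$.

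Let $\omega$ be regular, of depth $j$. By (G2), the vector $x_\omega/|b_\omega|$ is within $0.02$ of $v_\omega$. Applying Lemma~\ref{lem:round}(b) to \eqref{eq:eprime}, we obtain
\[
\sum_{i:\ |\ip{y_i}{v_\omega}|\ge1/2}o_i(W_\omega)^2\ge b_\omega^2/4.
\]
Since $b_\omega\ne0$, we have $\nm{\bar a_{j+1}}<4$, and hence $\nm{\underline a_{j+1}}\le4$. By (G3), each index $i$ in this sum drives its own open pair, with $\pi\ge3/4$. The left side of \eqref{eq:drive} is then at least $\frac9{16}\cdot\frac14\cdot\frac12$, which is impossible for small $\kappa$.

Thus $\nm{\bar a_T}\ge2$. The second claim follows from \eqref{eq:bad} with $k=K$.
\end{proof}

It remains to rescale the losses and choose $B$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. If $\eps\le cL$ and $\mu\Delta\le L^2$, then
\begin{equation}
n^*\ \ge\ c\,\frac{\Delta L}{\eps^3}\min\left\{\sqrt{\rho H},\ \frac{\mu L}{\eps\log^C(L/\eps)}\right\}-\frac{L^2}{\eps^2}.
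\end{equation}
More precisely, for every learner that uses fewer examples, there is a problem with differentiable losses and a $\mu$-smooth population risk on which the output satisfies $\nm{\nabla F(w)}>2\eps$ with probability at least $0.9$.
\end{theorem}
\begin{proof}
Set
\[
G=\frac{2\eps}{\kappa^2},\qquad\alpha=\frac{C_*G}L,\qquad B=\min\big\{\alpha\sqrt{\nu/\mu},\ \lambda^4\big\},\qquad r=\frac{2C_*G}{\mu B},\qquad T=\Big\lfloor\frac{\mu\Delta B}{2\alpha^2L^2}\Big\rfloor.
\]
The number $1/\lambda$ depends only on $\alpha$ and is polylogarithmic in $1/\alpha$. So $\alpha\le B$ once $\eps/L$ is small. Also $T(J+1)\le\lambda^4(J+1)/\alpha^2\le\alpha^{-2}$, so \eqref{eq:params} holds. Since $\alpha$ is a constant multiple of $\eps/L$, and $\mu B=\min\{\alpha\sqrt{\rho H},\mu\lambda^4\}$, the bound in the theorem is at most $T/(25\alpha^2)$ for suitable $c,C$. We may therefore assume that $T\ge1$ and $n<T/(25\alpha^2)$.

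Take the sign $+$ if $\rho\le H$, and the sign $-$ otherwise. Consider the losses
\[
\tilde f(w;z)=Gr\,f(w/r;z),
\]
with mean $\tilde F$. By Lemma~\ref{lem:reg}, they are $L$-Lipschitz, and the initial gap is at most $C_*GrT\le\Delta$. Curvatures are multiplied by $G/r=\mu B/(2C_*)$. The smaller curvature bound becomes $\mu/2$, and the larger becomes $\frac\mu2(1+B^2/\alpha^2)\le\nu$. So every choice of frames gives an admissible problem, and $\tilde F$ is $\mu$-smooth. In particular, an $\eps$-stationary point satisfies $\nm{\nabla\tilde F(w)}\le2\eps$, which is the same as $\nm{\nabla F(w/r)}\le\kappa^2$.

Now draw the frames at random. Given the views of $n$ examples, build their losses and run the learner. Read $\bar a_T$ from $w/r$, and output a leaf with probability proportional to $\bar a_{T,\omega}^2$, or any leaf if $\bar a_T=0$. By Lemma~\ref{lem:stat}, this leaf is accurate with probability at least $\frac12\Pr[\nm{\nabla\tilde F(w)}\le2\eps]$. Proposition~\ref{prop:tree} gives $\Pr[\nm{\nabla\tilde F(w)}\le2\eps]\le2/M\le0.1$. The same bound holds for some fixed choice of frames.
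\end{proof}

The theorem also applies to Lipschitz losses with no curvature bound. In that setting one asks for a convex combination of subgradients, taken within distance $\varrho$ of $w$, with norm at most $\eps$. Take $\rho=\eps/\varrho$ and $H=\infty$. On our problems, such a point has $\nm{\nabla F(w)}\le2\eps$. Hence $\tilde\Omega(\Delta L^2/(\varrho\eps^3))$ examples are necessary for small $\eps$, which matches the upper bound of \citet{cutkosky2023}.

\section{Matching Upper Bounds}
We use two published results.
\begin{enumerate}
\item[(A)] \citep{davis2019} Let $F$ be $\rho$-weakly convex with initial gap at most $\Delta$, and with stochastic subgradients of norm at most $L$. After $n$ steps with a suitable constant step size, a random iterate $w$ of the subgradient method satisfies $\E\nm{2\rho(w-u)}^2\le CL\sqrt{\rho\Delta/n}$. Here $u$ minimizes $F+\rho\nm{\cdot-w}^2$, so $2\rho(w-u)\in\partial F(u)$.
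\item[(B)] \citep{foster2019} Suppose that the losses are convex with gradient variance at most $L^2$, and that their mean is $\rho$-strongly convex and $H'$-smooth, with $H'\ge2\rho$. Then $O(L^2\eps^{-2}\log^3(H'/\rho))$ examples suffice to find a point at which the gradient of the mean has expected norm at most $\eps$.
\end{enumerate}

\subsection{Estimating the Error of Recursive Gradients}
Let $\rho,H<\infty$. We run the recursive estimator of \citet{nguyen2017} in epochs of length $q$. An epoch starts at a point $w_0$, and $g_0$ is the average of $q$ fresh gradients there. For $j=0,\dots,q-1$, it takes a fresh example $z_j$ and sets
\begin{equation}
w_{j+1}=w_j-\eta g_j,\qquad g_{j+1}=g_j+d_j,\qquad d_j=\nabla f(w_{j+1};z_j)-\nabla f(w_j;z_j).
\end{equation}
The next epoch starts at $w_q$. The usual bound $\nm{d_j}\le\eta\nu\nm{g_j}$ is wasteful, because most of $\sum_j\nm{d_j}^2$ telescopes.

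\begin{lemma}\label{lem:sarah}
Let $q\ge\nu/\mu$ and $\eta=c_0/\sqrt{\rho Hq}$, with $c_0=1/28$. Suppose that the initial point $w^\circ$ satisfies $F(w^\circ)-\inf F\le\Delta'$. If $H>\rho$, suppose also that $\nm{\nabla F(w^\circ)}^2\le12\rho\Delta'$. Then a uniformly random iterate $w_j$, $j<q$, from $S$ epochs satisfies
\[
\E\nm{\nabla F(w_j)}^2\le\frac{3\Delta'}{\eta qS}+\frac{6L^2}q.
\]
\end{lemma}
\begin{proof}
The function $f+\frac\rho2\nm\cdot^2$ is convex and $(H+\rho)$-smooth. Co-coercivity of its gradient gives
\[
\nm{d_j}^2\le-\eta(H-\rho)\ip{d_j}{g_j}+\eta^2\rho H\nm{g_j}^2.
\]
Let $\theta=\eta(H-\rho)/2$, so that $|\theta|\le\eta\nu/2\le c_0/2$. Expanding $\nm{g_j+d_j}^2$, we get
\begin{equation}\label{eq:tele}
(1-\theta)\nm{d_j}^2\le\theta\big(\nm{g_j}^2-\nm{g_{j+1}}^2\big)+\frac{c_0^2}q\nm{g_j}^2.
\end{equation}
In epoch $s$, let $A_s=\frac1q\sum_{j<q}\E\nm{g_j}^2$ and $P_s=\theta_+\E\nm{g_0}^2$. The error $e_j=g_j-\nabla F(w_j)$ is a martingale, so $\E\nm{e_j}^2\le L^2/q+\sum_{i<j}\E\nm{d_i}^2$. Summing \eqref{eq:tele} yields, for $j\le q$,
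\begin{equation}\label{eq:err}
\E\nm{e_j}^2\le\frac{L^2}q+2P_s+2\theta_-\E\nm{g_j}^2+2c_0^2A_s.
\end{equation}
Hence $E_s:=\frac1q\sum_{j<q}\E\nm{e_j}^2$ is at most $L^2/q+2P_s+2c_0A_s$.

If $\theta\le0$, then $P_s=0$. If $\theta>0$, sum \eqref{eq:tele} from $j$ to $q-1$ and average over $j$, to get $\theta\E\nm{g_q}^2\le c_0A_s$. The first estimate of the next epoch has second moment at most $L^2/q+2\E\nm{g_q}^2+2\E\nm{e_q}^2$. Together with \eqref{eq:err}, this gives $P_{s+1}\le L^2/q+3c_0A_s+P_s/2$. In both cases,
\begin{equation}\label{eq:sumE}
\sum_sE_s\le\frac{5SL^2}q+4P_1+14c_0\sum_sA_s.
\end{equation}
Since $\eta H\le1/2$, each step satisfies
\[
F(w_{j+1})\le F(w_j)-\frac\eta2\Big(\nm{\nabla F(w_j)}^2+\frac12\nm{g_j}^2-\nm{e_j}^2\Big).
\]
Sum this over all steps and use \eqref{eq:sumE}, where $14c_0=1/2$. The average of $\E\nm{\nabla F(w_j)}^2$ is then at most $2\Delta'/(\eta qS)+5L^2/q+4P_1/S$. Finally, $\theta_+\rho\le c_0^2/(2\eta q)$, so $4P_1\le4\theta_+(L^2/q+12\rho\Delta')\le L^2/q+\Delta'/(\eta q)$.
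\end{proof}

\subsection{Combining the Regimes}
\begin{theorem}\label{thm:upper}
For $\eps\le L/2$,
\begin{equation}
n^*\ \le\ C\,\frac{\Delta L}{\eps^3}\min\left\{\sqrt{\rho H},\ \frac{\mu L}\eps\right\}+C\,\frac{L^2}{\eps^2}\log^3\frac L\eps.
\end{equation}
\end{theorem}
\begin{proof}
We distinguish three cases.

\vspace{0.2cm}
\noindent\textbf{Case I: $H\ge\rho L^2/\eps^2$.}
The minimum is $\rho L/\eps$. By (A) and Markov's inequality, $O(1+\rho\Delta L^2/\eps^4)$ examples suffice.

\vspace{0.2cm}
\noindent\textbf{Case II: $\rho\ge HL^2/\eps^2$.}
The minimum is $HL/\eps$. Run the stochastic subgradient method with step size $\eta$, and let $g(w)$ be the mean of the chosen subgradients at $w$. Averaging the subgradient inequalities of the convex functions $\frac H2\nm\cdot^2-f$ gives
\[
F(w')\le F(w)+\ip{g(w)}{w'-w}+\frac H2\nm{w'-w}^2\quad\text{for all }w',
\]
and in particular $g(w)\in\partial F(w)$. So a random iterate satisfies $\E\nm{g(w)}^2\le\Delta/(\eta n)+\eta HL^2/2$. With the best $\eta$, we need $O(1+H\Delta L^2/\eps^4)$ examples.

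\vspace{0.2cm}
\noindent\textbf{Case III: $\nu/\mu<L^2/\eps^2$.}
If $H\le\rho$, take $w^\circ=0$ and $\Delta'=\Delta$. Otherwise apply (B), with accuracy $\eps/4$, to the losses $f+\rho\nm\cdot^2$. With probability at least $3/4$, the result $w^\circ$ satisfies $\nm{\nabla F(w^\circ)+2\rho w^\circ}\le\eps$. Strong convexity then gives
\[
F(w^\circ)-\inf F+\rho\nm{w^\circ}^2\le\Delta':=\Delta+\frac{\eps^2}{2\rho},\qquad\nm{\nabla F(w^\circ)}^2\le2\eps^2+8\rho\Delta'\le12\rho\Delta'.
\]
Apply Lemma~\ref{lem:sarah} with $q=\lceil48L^2/\eps^2\rceil$ and $S=\lceil24\Delta'/(\eta q\eps^2)\rceil$. The output has $\nm{\nabla F}\le\eps$ with conditional probability at least $3/4$. This phase uses
\[
2qS=O\Big(\frac{\sqrt{\rho H}\Delta'L}{\eps^3}+\frac{L^2}{\eps^2}\Big)
\]
examples. The difference between $\Delta'$ and $\Delta$ contributes $O(\sqrt{H/\rho}\,L/\eps)=O(L^2/\eps^2)$.
\end{proof}

Fix $L,\Delta,\rho,H$ with $\mu\Delta\le L^2$, and let $\eps$ be small. The additive terms in Theorems~\ref{thm:lower} and~\ref{thm:upper} are then negligible. If $\nu=\infty$, the two theorems give $n^*=\tilde\Theta(\mu\Delta L^2/\eps^4)$. If $\nu<\infty$, both minima equal $\sqrt{\rho H}$, and the bounds agree up to an absolute constant.

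\section{Conclusion}
We determined how the dimension-free sample complexity of finding stationary points depends on the two sides of the curvature of the loss. It is proportional to $\sqrt{\rho H}/\eps^3$ until it saturates, up to logarithms, at $\min(\rho,H)/\eps^4$. For weakly convex losses, neither repeated passes nor injected noise can improve on one pass of the subgradient method by more than a polylogarithmic factor in the worst case. A dimension-free theory that gives multi-pass training a polynomial advantage must therefore use more than Lipschitz and curvature bounds.

Three questions remain open. We do not know whether a logarithmic factor can be saved in the one-sided regime. Our lower bound assumes $\mu\Delta\le L^2$, and for larger $\Delta$ it applies only with $L^2/\mu$ in place of $\Delta$. Most importantly, we do not know whether the same rates are necessary in dimension polynomial in $L/\eps$.

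\appendix
\section{Appendix}

\subsection{Omitted Proofs in Section 2}
\textbf{Proof of Lemma~\ref{lem:hom}}
\begin{proof}
For $b\ne0$ and $y=u/|b|$, we have
\[
\nabla_ug^\sharp=|b|\nabla g(y),\qquad\partial_bg^\sharp=b\big(2g(y)-\ip y{\nabla g(y)}\big).
\]
This gives the stated bound on $\partial_bg^\sharp$. Up to sign, both expressions have the form $|b|G(u/|b|)$, where $G$ vanishes outside the ball of radius $\Lambda$ and is bounded and Lipschitz with constant $O(\Lambda^2)$. Differentiating almost everywhere shows that they are $O(\Lambda^3)$-Lipschitz on each of the half-spaces $b>0$ and $b<0$. Both tend to zero uniformly as $b\to0$. Since $|g^\sharp|\le\Lambda b^2$, the gradient at $b=0$ exists and is zero. So the gradient is globally Lipschitz.
\end{proof}

\subsection{Omitted Proofs in Section 4}
\textbf{Proof of Lemma~\ref{lem:round}}
\begin{proof}
For a symmetric matrix $X$, write $X=X^+-X^-$ for its decomposition into positive and negative parts. Then $\nm{X^-}$ is the distance from $X$ to the positive semidefinite (PSD) cone, and $\frac12\nm{X^+}^2$ is $1$-smooth with gradient $X^+$. If $0\preceq X\preceq X'$, then $\nm X\le\nm{X'}$. For $X\succeq0$ and an orthogonal projection $P$,
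\begin{equation}\label{eq:psd}
\nm{PX}^2=\ip{X^{1/2}PX^{1/2}}X\le\nm{PXP}\,\nm X.
\end{equation}

\noindent\textbf{The potential.}
Let $R=\lceil\log_2(10^5m^2)\rceil$. An element of $\mathcal E$ is a sequence $W=(W_1,\dots,W_R)$, where $W_r$ is a symmetric matrix on $(\R^m)^{\otimes2^r}$. For $\hat x=x/\nm x$, define
\[
W_0=N_0=\hat x\hat x^\top,\qquad N_{r+1}=\tfrac12(N_r\otimes I+I\otimes N_r).
\]
Thus $N_r$ is the average of $\hat x\hat x^\top$ acting on each of the $2^r$ factors. It satisfies $0\preceq N_r\preceq I$. On $\nm x\ge1/2$, its first two derivatives in $x$ are bounded in operator norm, uniformly in $r$. For a nonzero PSD matrix on the $r$-th space, let $\val(X)=\tr(N_rX^2)/\nm X^2$. Then $\val(W_0)=1$ and $\val(X\otimes X)=\val(X)$.

Let $\gamma=1/(1000R)$, $\tau_r=1-4r\gamma$ and $A_r=I+\frac12(N_r-\tau_rI)$. The spectrum of $A_r$ lies in $[\frac12,\frac32]$. Define
\begin{gather*}
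s_r(x,W_r)=-\tfrac12\zeta(\nm{W_r})\,\nm{(A_rW_rA_r)^+}^2,\qquad h_0=\sum_{r=1}^R\Big(s_r-\iota\ip{W_r}{W_{r-1}\otimes W_{r-1}}\Big),\\
h(x,W)=\zeta_0(\nm x)\,\zeta(\nm W/R_0)\,h_0(x,W).
\end{gather*}
Here $\zeta_0$ is a fixed smooth cutoff that equals $1$ on $[\frac34,\frac54]$ and is supported in $[\frac12,2]$. Also $R_0=C_3R$ and $\iota=c_3R_0^{-3}$, for absolute constants $C_3\ge1\ge c_3>0$.

Each $s_r$ is bounded, Lipschitz and smooth with absolute constants on $\nm x\ge1/2$. On $\nm W\le2R_0$, the sum of the coupling terms has value and gradient $O(1)$, by the choice of $\iota$. So $\nm{\nabla_Wh}\le C'R$, where $C'$ does not depend on $C_3$ or $c_3$. Fix $C_3=C'+2$, and then take $c_3$ sufficiently small. In particular, $\iota/\gamma^2$ is as small as we wish. The same estimates give $\nm{\nabla_{W_R}h}\le C+CR/R_0\le C_0$, and show that $h$ is $O(R)$-smooth. Take $\Lambda=\iota^{-2}$. The map $o$ defined below satisfies $\nm{o(W)}=\nm{W_R}$, so part (a) follows.

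\vspace{0.2cm}
\noindent\textbf{Stationary points are nearly PSD.}
Assume the hypothesis of (b). Then $\nm W<R_0$, so we may replace $h$ by $h_0$. Let $S_r=\frac12\nm{W_r}^2+s_r$. With $W_{R+1}=0$, the hypothesis gives
\begin{equation}\label{eq:block}
\nabla S_r(W_r)=\iota\big(W_{r-1}\otimes W_{r-1}+\mathcal B(W_{r+1},W_r)\big)+O(\iota^2).
\end{equation}
The symmetric matrix $\mathcal B(U,X)$ is defined by $\ip{\mathcal B(U,X)}Y=\ip U{X\otimes Y+Y\otimes X}$. It is bilinear in $(U,X)$ and has norm at most $2\nm U\nm X$. It is PSD when $U$ and $X$ are, since it then has nonnegative inner product with every PSD matrix $Y$.

The right side of \eqref{eq:block} has norm less than $1$, while $\nabla S_r(W_r)=W_r$ if $\nm{W_r}\ge2$. Hence $\nm{W_r}\le2$ for all $r$, and so $\nabla S_r(W_r)=O(\iota)$. Explicitly,
\begin{equation}\label{eq:gradS}
\nabla S_r(W_r)=(1+\beta)W_r-\zeta(\nm{W_r})\,A_r(A_rW_rA_r)^+A_r,
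\end{equation}
where $\beta\ge0$, and $\beta=0$ if $\nm{W_r}\le1$. The subtracted matrix is PSD, so $W_r^-=O(\iota)$ for every $r$.

\vspace{0.2cm}
\noindent\textbf{Large blocks have a large value.}
We claim that
\begin{equation}\label{eq:val}
\nm{W_r}\ge1\quad\text{implies}\quad\val(W_r^+)\ge\tau_r-2\gamma.
\end{equation}
This is clear for $r=0$. For $r\ge1$, drop the subscript $r$. We have $\nm{(AWA)^-}\le\nm{AW^-A}=O(\iota)$, so \eqref{eq:gradS} gives
\[
(1+\beta)W-\zeta(\nm W)A^2WA^2=O(\iota).
\]
Let $P$ be the spectral projection of $N$ onto the eigenvalues below $\tau-\gamma$. It commutes with $A$, and $A\preceq(1-\gamma/2)I$ on its range. Thus $\nm{PWP}\le(1-\gamma/2)^4\nm{PWP}+O(\iota)$, which gives $PW^+P=O(\iota/\gamma)$. By \eqref{eq:psd}, $\nm{PW^+}^2=O(\iota/\gamma)$. Since $\nm{W^+}\ge1/2$, we obtain $\val(W^+)\ge\tau-\gamma-O(\iota/\gamma)$. This proves \eqref{eq:val}.

\vspace{0.2cm}
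\noindent\textbf{Every block is large.}
We have $\nm{W_0}=1$. Suppose that $\nm{W_{r-1}}\ge1$ and $\nm{W_r}<1$. Let $Y=W_{r-1}^+\otimes W_{r-1}^+$. Then $\nm Y\ge1/4$, and $\val(Y)\ge\tau_r+2\gamma$ by \eqref{eq:val}. Let $\Pi$ be the spectral projection of $N_r$ onto the eigenvalues that are at least $\tau_r+\gamma$. Since $N_r\preceq(\tau_r+\gamma)I+\Pi$, we get $\nm{\Pi Y}^2\ge\gamma\nm Y^2$. By \eqref{eq:psd},
\begin{equation}\label{eq:Y}
\nm{\Pi Y\Pi}\ge\gamma/4.
\end{equation}
Replacing the matrices on the right side of \eqref{eq:block} by their positive parts changes it by $O(\iota^2)$. Dropping the subscript $r$ again, we obtain
\[
W-A(AWA)^+A=Y'+O(\iota^2)\qquad\text{for some }Y'\succeq\iota Y.
\]
It follows that $W^-=O(\iota^2)$, and hence $W-A^2WA^2=Y'+Q$ with $Q=O(\iota^2)$. Let $D=A^{-2}\Pi$, whose operator norm is at most $(1+\gamma/2)^{-2}$. Multiplying by $D$ on both sides gives $\Pi W\Pi=DWD-D(Y'+Q)D$. Iterating this identity,
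\[
\Pi W^+\Pi+\sum_{j\ge1}D^jY'D^j=\Pi W^-\Pi-\sum_{j\ge1}D^jQD^j=O(\iota^2/\gamma).
\]
Every term on the left is PSD, and the left side dominates $\iota DYD$. By \eqref{eq:Y}, its norm is at least $(2/3)^4\iota\gamma/4$. This is impossible when $\iota/\gamma^2$ is small. By induction, $\nm{W_R}\ge1$, and \eqref{eq:val} gives $\val(W_R^+)\ge0.994$.

\vspace{0.2cm}
\noindent\textbf{Reading off a direction.}
Let $k=2^R$, and let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\R^m$. For each symbol $\sigma=(j,j',\pm)$ with $1\le j,j'\le m$, define
\[
p_\sigma=\frac{\mathbf e_j\pm\mathbf e_{j'}}{2\sqrt m},\qquad U_\sigma=\pm m\,\mathbf e_j\mathbf e_{j'}^\top.
\]
Then $\sum_\sigma p_\sigma p_\sigma^\top=I$. If $\Sigma$ is PSD with trace $1$, the numbers $p_\sigma^\top\Sigma p_\sigma$ form a probability distribution, under which $U_\sigma$ has mean $\Sigma$.

An index $i\in I$ consists of a sequence $\bm\sigma=(\sigma_1,\dots,\sigma_k)$ and a column number $l\le m^k$. Let $p_{\bm\sigma}=p_{\sigma_1}\otimes\dots\otimes p_{\sigma_k}$, and let $o_i(W)$ be the $l$-th entry of $p_{\bm\sigma}^\top W_R$. Then $\nm{o(W)}=\nm{W_R}$. Let $y_i$ be a unit vector that maximizes $y^\top\bar Uy$, where $\bar U=\frac1k\sum_jU_{\sigma_j}$. None of these objects depends on $x$.

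Let $X=W_R^+$, and draw $\bm\sigma$ with probability $p_{\bm\sigma}^\top X^2p_{\bm\sigma}/\nm X^2$. Given $\sigma_1,\dots,\sigma_{j-1}$, the symbol $\sigma_j$ has the distribution $p_\sigma^\top\Sigma_jp_\sigma$ for a PSD matrix $\Sigma_j$ of trace $1$. This matrix is obtained from $X^2$ by contracting the first $j-1$ factors on both sides with $p_{\sigma_1},\dots,p_{\sigma_{j-1}}$, taking the partial trace over the last $k-j$ factors, and normalizing. Since $\sum_\sigma p_\sigma p_\sigma^\top=I$, its mean is the partial trace of $X^2/\nm X^2$ over all factors except the $j$-th. Also, the matrices $U_{\sigma_j}-\Sigma_j$ are martingale differences. So the average $\bar\Sigma=\frac1k\sum_j\Sigma_j$ satisfies
\[
\E\,\hat x^\top\bar\Sigma\hat x=\val(X)\ge0.994,\qquad\E\nm{\bar U-\bar\Sigma}^2\le m^2/k\le10^{-5}.
\]
By Markov's inequality, with probability at least $0.8$ we have both $\hat x^\top\bar\Sigma\hat x\ge0.94$ and $\nm{\bar U-\bar\Sigma}\le0.01$. On this event $y_i^\top\bar\Sigma y_i\ge0.92$, so
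\[
1.86\le\tr\big(\bar\Sigma(\hat x\hat x^\top+y_iy_i^\top)\big)\le1+|\ip{\hat x}{y_i}|.
\]
Therefore the restriction of $o(W)$ to the indices with $|\ip{\hat x}{y_i}|\ge0.8$ has norm at least $\sqrt{0.8}\,\nm X-\nm{W_R^-}\ge1/2$. This proves (b).
\end{proof}
\end{document}
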